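\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{A Note on the Unavoidable Fixed Points of $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that in dimension $d\ge2$ the population $k$-means algorithm never has a unique fixed point, for any $k\ge2$ and any density that is log-concave, a Gaussian mixture, or positive on a bounded convex domain. There are always at least $k$ fixed points, and one of them explains less variance than the last principal component.
\end{abstract}

\section{Introduction}

Fleischer \cite{Fl}, Trushkin \cite{Tr} and Kieffer \cite{Ki} established that on the line the $k$-means algorithm of Lloyd \cite{Ll} has a single fixed point whenever the density of the data is log-concave. That fixed point is then the optimal clustering, and no seeding can lead to a worse one.

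To state this property in $\R^d$, let $\mu$ be a distribution with mean $0$ and covariance $\Sigma$. Let its density $f$ be positive almost everywhere on an open convex set $\Omega$ and zero outside it. Denote by $F$ the set of tuples $c=(c_1,\dots,c_k)$ of distinct points of $\Omega$. The cell of the center $c_i$ is
\[
V_i(c)=\{x\in\Omega:\ |x-c_i|<|x-c_j|\text{ for all }j\ne i\},
\]
and its mass $p_i(c)=\mu(V_i(c))$ is positive. One step of the algorithm and the cost are
\[
T(c)_i=\frac1{p_i(c)}\int_{V_i(c)}x\,d\mu,\qquad E(c)=\int\min_i|x-c_i|^2\,d\mu .
\]
The cost is defined and continuous on all of $(\R^d)^k$. We write $\OPT_m$ for the least cost achievable with $m$ centers. The fixed points of $T$ are also known as centroidal Voronoi tessellations, stationary quantizers and self-consistent points. They have $k$ distinct centers and $k$ cells of positive mass, and we count them up to relabelling.

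\begin{property}[$k$-uniqueness]
The map $T$ has exactly one fixed point.
\end{property}

Which multivariate distributions have this property? Counterexamples have long been known for Gaussian, elliptical and other symmetric distributions \cite{GK,TLF,DFG}, and Pag\`es \cite{Pa} remarks that additional fixed points are usual for $d\ge2$. Bad fixed points have also been studied for well-separated mixtures \cite{QZC} and for noisy samples in high dimension \cite{Le}. These results concern particular models. The closest general result is due to Urschel \cite{Ur}, who proved that $2$-uniqueness always fails for $d\ge2$. To our knowledge, it has remained open whether some density is $k$-unique for some $k\ge3$. It has also remained open whether, for some density, all fixed points are within a constant factor of the optimum for every $k$.

We answer both questions in the negative for all \emph{admissible} distributions, meaning those for which
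\begin{itemize}
\item[(a)] $\Omega$ is bounded (with no further condition on $f$), or
\item[(b)] $f$ is log-concave, or
\item[(c)] $f$ is a finite mixture of nondegenerate Gaussians.
\end{itemize}
Such distributions have moments of all orders. From now on $\mu$ is admissible, $d\ge2$ and $k\ge2$. Let $\alpha(k)\le1+\log_2k$ be the number of ones in the binary expansion of $k$, and let $\lambda$ be the least eigenvalue of $\Sigma$.

\begin{theorem}\label{th:count}
No admissible distribution is $k$-unique. Either $T$ has infinitely many fixed points, or their costs take at least
\[
\max\{\,k,\ (d-1)(k-\alpha(k))+1\,\}
\]
different values.
\end{theorem}

\begin{proof}
Suppose that there are finitely many fixed points, with $N$ different costs. By Lemma \ref{le:cover}, any compact family of seedings is covered by $N$ open sets, each of which the algorithm carries into small balls around fixed points. By Lemma \ref{le:topology}, this forces $N$ to be as large as stated.
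\end{proof}

For $k=2$ the bound equals $d$ and is attained by a Gaussian whose covariance has distinct eigenvalues. Indeed, the centroids of the half-spaces with normal $u$ are multiples of $\Sigma u$. Hence a fixed point lies on a principal axis, and uniqueness on the line gives exactly one on each axis (compare \cite{TLF}).

The next two theorems describe the costs. We use Zador's theorem \cite[Theorem 6.2]{GL}: for a distribution with a density and a finite moment of some order above $2$, the sequence $m^{2/d}\OPT_m$ has a finite positive limit.

\begin{theorem}\label{th:worst}
For every $k$ there is a fixed point $c$ with $E(c)>\tr\Sigma-\lambda$.
\end{theorem}

\begin{proof}
Every run $c,Tc,T^2c,\dots$ is bounded by Lemma \ref{le:bounded}, and its successive decreases of cost tend to zero. By Lemma \ref{le:step} it has a limit point which is a fixed point, of cost $\lim_nE(T^nc)$. Apply this to the seeding from Lemma \ref{le:seed}, with $m=1$ and with $u$ an eigenvector for $\lambda$. Lemma \ref{le:line}(i) bounds the cost.
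\end{proof}

At a fixed point $E(c)=\tr\Sigma-\sum_ip_i|c_i|^2$. So the $k$ clusters in Theorem \ref{th:worst} together explain a variance smaller than $\lambda$, and they retain more than a fraction $1-1/d$ of the cost of a single center. In particular, for every admissible distribution the worst fixed point has approximation ratio $\Theta(k^{2/d})$.

\begin{theorem}\label{th:spectrum}
There is a sequence $\varepsilon_m\to0$, depending only on $\mu$, such that for all $k\ge m$ some fixed point $c$ with $k$ centers satisfies
\[
(1-\varepsilon_m)\OPT_m\le E(c)\le\OPT_m .
\]
Consequently, for every $r\ge1$ there are fixed points $c^{(k)}$ with $k$ centers such that $E(c^{(k)})/\OPT_k\to r$.
\end{theorem}

\begin{proof}
An optimal set of $m$ centers exists and consists of $m$ distinct centroids of cells of positive mass \cite[Theorems 4.1 and 4.12]{GL}, so it lies in $\Omega$. Complete it to a seeding by Lemma \ref{le:seed}. Its cost is at most $\OPT_m$. As in the preceding proof, the run has a fixed point as a limit point, and Lemma \ref{le:line}(ii) bounds its cost from below. For the last assertion take $m=\lceil kr^{-d/2}\rceil$ and use Zador's theorem.
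\end{proof}

These fixed points may be saddle points of $E$, and we do not claim that every density has a bad local minimum. A generic density does have one, in the following sense. Call $f$ \emph{$k$-trapping} if some closed Euclidean ball $B\subset F$ satisfies
\begin{equation}\label{eq:trap}
T(B)\subset\operatorname{int}B,\qquad \min_BE>\tr\Sigma-\lambda .
\end{equation}

\begin{theorem}\label{th:trap}
Fix a bounded $\Omega$, and let $\mathcal D$ be the space of almost everywhere positive densities on $\Omega$ with the $L^1$ distance. For all $f$ in a dense $G_\delta$ subset of $\mathcal D$ and all $k\ge2$:
\begin{itemize}
\item[(i)] $E$ has a local minimum of cost greater than $\tr\Sigma-\lambda$;
\item[(ii)] if the seeds are drawn independently from $f$, or by $k$-means++ \cite{AV}, then with positive probability the cost exceeds $\tr\Sigma-\lambda$ forever.
\end{itemize}
\end{theorem}

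\begin{proof}
On the complete space of all densities on $\Omega$, the volume of $\{f=0\}$ is upper semicontinuous. Thus $\mathcal D$ is a $G_\delta$ in that space and is a Baire space. By Lemma \ref{le:trap}, the densities that are $k$-trapping for every $k$ form a dense $G_\delta$ in $\mathcal D$.

Take such a density and a ball $B$ as in \eqref{eq:trap}. If $c$ minimizes $E$ on $B$, then so does the interior point $T(c)$, which gives (i). For (ii) it suffices, as in K{\l}opotek's treatment of finite sets on the line \cite{Kl}, to exhibit seedings of positive probability from which the algorithm cannot recover. A run started in $B$ stays in $B$, and under both schemes the seeds have a joint density that is positive almost everywhere on $F$.
\end{proof}

We now state the lemmas. The first two prevent centers from merging and from escaping to infinity. Put
\[
D(c)=\sum_ip_i(c)\,|T(c)_i-c_i|^2 .
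\]
For a single run in a bounded domain, part (ii) of the next lemma is due to Emelianenko, Ju and Rand \cite{EJR}. We need it for arbitrary sequences.

\begin{lemma}\label{le:step}
(i) $T$ is a continuous map $F\to F$ that commutes with relabelling and is homotopic to the identity. Moreover $E(c)-E(Tc)\ge D(c)$.

(ii) If $c^n\in F$, $c^n\to c^*\in(\R^d)^k$ and $D(c^n)\to0$, then $c^*\in F$ and $T(c^*)=c^*$.
\end{lemma}
\begin{proof}Given in Section \ref{sec:step}.\end{proof}

\begin{lemma}\label{le:bounded}
For every compact $C\subset F$ the set $\bigcup_{n\ge0}T^n(C)$ is bounded.
\end{lemma}
\begin{proof}Given in Section \ref{sec:bounded}.\end{proof}

The next two lemmas produce the bad seedings. For $1\le m\le k$ and a unit vector $u$, let $\Lambda(m,k,u)$ be the infimum of $E(c)$ over all $c\in(\R^d)^k$ in which $c_m,\dots,c_k$ lie on a line parallel to $u$.

\begin{lemma}\label{le:seed}
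Any $m$ distinct points $z_1,\dots,z_m\in\Omega$ can be completed to a seeding $c\in F$ such that $E(T^nc)\ge\Lambda(m,k,u)$ for all $n\ge0$.
\end{lemma}
\begin{proof}Given in Section \ref{sec:seed}.\end{proof}

\begin{lemma}\label{le:line}
(i) If $\Sigma u=\lambda u$, then $\Lambda(1,k,u)>\tr\Sigma-\lambda$.

(ii) There is a sequence $\varepsilon_m\to0$, depending only on $\mu$, such that $\Lambda(m,k,u)\ge(1-\varepsilon_m)\OPT_m$ for all $k\ge m$ and all $u$.
\end{lemma}
\begin{proof}Given in Section \ref{sec:line}.\end{proof}

In Lemmas \ref{le:cover} and \ref{le:topology} we assume that there are finitely many fixed points, and that their costs take the values $a_1<\dots<a_N$. Surround the labelled fixed points by pairwise disjoint open balls of a common radius, contained in $F$. Let $U_j$ be the union of the balls around the fixed points of cost $a_j$.

\begin{lemma}\label{le:cover}
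For every compact $C\subset F$ there are integers $n_1,\dots,n_N\ge0$ with $C\subset\bigcup_jT^{-n_j}(U_j)$.
\end{lemma}
\begin{proof}Given in Section \ref{sec:cover}.\end{proof}

\begin{lemma}\label{le:topology}
The conclusion of Lemma \ref{le:cover} implies $N\ge k$ and $N>(d-1)(k-\alpha(k))$.
\end{lemma}
\begin{proof}Given in Section \ref{sec:topology}.\end{proof}

\begin{lemma}\label{le:trap}
For bounded $\Omega$ and each $k$, the $k$-trapping densities form an open dense subset of $\mathcal D$.
\end{lemma}
\begin{proof}Given in Section \ref{sec:trap}.\end{proof}

\section{Proof of Lemma \ref{le:step}}\label{sec:step}

\subsection{Part (i)}

The centroid of a measure carried by an open convex set lies in that set. Hence $V_i(c)$ contains $c_i$, $T(c)_i$ and the segment between them. The cells are disjoint, so
\[
(1-t)c+tT(c)\in F\qquad\text{for }0\le t\le1 .
\]
Hyperplanes have measure zero, so $p_i$, $T$ and $D$ are continuous on $F$ by dominated convergence. The display is therefore a homotopy from the identity to $T$. Relabelling the centers relabels the cells, so it commutes with $T$.

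Moving each center to the centroid of its old cell, with the cells held fixed, lowers the cost by exactly $D(c)$. Reassigning the points to their nearest centers cannot raise it.

\subsection{Part (ii)}

Put $g_i^n=\int_{V_i(c^n)}(x-c_i^n)\,d\mu$. Then $|g_i^n|^2\le D(c^n)\to0$.

Let $z$ be one of the points $c_i^*$, and set
\[
I=\{i:c_i^*=z\},\qquad W=\{x\in\Omega:|x-z|<|x-c_j^*|\text{ for all }j\notin I\}.
\]
The set $W$ is open and convex. It is nonempty because $z$ lies in the closure of $\Omega$. The indicators of $W^n=\bigcup_{i\in I}V_i(c^n)$ converge almost everywhere to that of $W$. Summing $g_i^n$ over $I$ and passing to the limit gives $\int_W(x-z)\,d\mu=0$. So $z$ is the centroid of $W$, and $z\in W\subset\Omega$.

Suppose that $|I|\ge2$, and fix $l\in I$. For $i\in I$ let
\[
\delta_n=\max_{j\in I}|c_j^n-c_l^n|,\qquad w_i^n=(c_i^n-c_l^n)/\delta_n .
\]
Here $0<\delta_n\to0$. Along a subsequence $w_i^n\to w_i$ for all $i\in I$. One of the limits is $w_l=0$, and another is a unit vector $w$.

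Take $i,j\in I$ and $x\in V_i(c^n)$. Expanding $|x-c_i^n|^2\le|x-c_j^n|^2$ gives
\[
w_i^n\cdot(x-c_l^n)\ge w_j^n\cdot(x-c_l^n)-\delta_n/2 .
\]
Also $w_i^n\cdot(x-c_i^n)\ge w_i^n\cdot(x-c_l^n)-\delta_n$. Therefore
\[
\sum_{i\in I}w_i^n\cdot g_i^n\ \ge\ \int_{W^n}\max_{j\in I}\,w_j^n\cdot(x-c_l^n)\,d\mu-\tfrac32\delta_n .
\]
In the limit this yields
\[
0\ \ge\ \int_W\max\{0,\ w\cdot(x-z)\}\,d\mu .
\]
But $W$ contains a ball around $z$, on which $f>0$ almost everywhere, so the integral is positive. This contradiction shows that $|I|=1$.

Thus $c^*\in F$. By continuity $D(c^*)=0$, which means $T(c^*)=c^*$.

\section{Proof of Lemma \ref{le:bounded}}\label{sec:bounded}

For bounded $\Omega$ there is nothing to prove. In the other two cases we construct bounded sets
\[
A_1\subset K_1\subset A_2\subset K_2\subset\dots\subset A_k\subset K_k\subset\Omega ,
\]
where the $A_j$ are open and nonempty, $A_1$ contains all centers of all tuples in $C$, and the following hold.
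\begin{itemize}
\item[(A)] Every open convex $V\subset\Omega$ that meets $A_j$ has its centroid in $K_j$.
\item[(B)] If $j\ge2$, $S\subset K_{j-1}$ is finite and nonempty, and $z\in K_j\setminus S$, then some point of $A_j$ is strictly closer to $z$ than to every point of $S$.
\end{itemize}

These sets suffice. Call $c\in F$ \emph{confined} if, for every $j$, at least $j$ of its centers lie in $K_j$. The tuples in $C$ are confined, and a confined tuple has all its centers in $K_k$. It remains to see that $T$ preserves confinement. By (A), we need only show that at least $j$ cells of a confined tuple meet $A_j$.

The cells cover $\Omega$ up to a null set, which settles $j=1$. For $j\ge2$, choose a set $S$ of $j-1$ centers in $K_{j-1}$ and a further center $z\in K_j$. The cells of the centers in $S$ meet $A_j$, since they contain those centers. By (B), the points of $A_j$ strictly closer to $z$ than to $S$ form a nonempty open set. It is disjoint from those $j-1$ cells, so it meets another one.

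\subsection{Case: $f$ is log-concave}

The function $\psi=-\log f$ is convex and continuous on $\Omega$. Its sublevel sets are bounded because $f$ is integrable. Choose $L_1$ large, put $L_j=L_1+3d(j-1)$, and define
\[
A_j=\{x\in\Omega:\psi(x)<L_j\},\qquad K_j=\{x\in\Omega:\psi(x)<L_j+d\}.
\]

Fradelizi \cite{Fr} proved that a log-concave density $h$ on $\R^d$ with centroid $b$ satisfies $h(b)\ge e^{-d}\sup h$. For $h=f1_V/\mu(V)$ this reads $\psi(b)\le\inf_V\psi+d$, which gives (A).

For (B), let $a$ be a point of $S$ nearest to $z$, and put $y=(2z+a)/3$. Then $|y-z|=|z-a|/3$, whereas every point of $S$ is at distance at least $2|z-a|/3$ from $y$. Finally $y\in A_j$, because
\[
\psi(y)<\tfrac23(L_j+d)+\tfrac13(L_{j-1}+d)=L_j .
\]

\subsection{Case: $f$ is a Gaussian mixture}

Let $\Sigma_l$ be the covariances of the components, and put $q(x)=\min_l|\Sigma_l^{-1/2}x|$. This function is positively homogeneous. For some $\kappa\ge1$ it is $\kappa$-Lipschitz and satisfies $|x|/\kappa\le q(x)\le\kappa|x|$. Furthermore
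\[
f(x)=\exp\bigl(-q(x)^2/2+O(1+|x|)\bigr).
\]
All implied constants here depend only on $\mu$. Define
\[
A(R)=\{q<R\},\qquad K(R)=\tfrac32\conv A(R).
\]
We take $A_j=A(R_j)$ and $K_j=K(R_j)$, choosing $R_1,R_2,\dots,R_k$ in turn so large that the inclusions and the estimates below hold.

For (A), let $x_0\in V\cap A(R)$ and $v=\vol(V\cap B(x_0,1))>0$. On $B(x_0,1)$ we have $q\le R+\kappa$, so
\[
\mu(V)\ge v\exp(-R^2/2-O(R)).
\]
By convexity $\vol(V\cap B(x_0,t))\le t^dv$ for $t\ge1$. For $s\ge R$, the shell $\{s\le q<s+1\}$ lies in a ball of radius $O(s)$ around $x_0$. It therefore contributes at most $v\exp(-s^2/2+O(s))$ to $\int_V|x|\,d\mu$. Summing over $s=\frac54R,\frac54R+1,\dots$ gives
\[
\frac1{\mu(V)}\int_{V\setminus A(5R/4)}|x|\,d\mu\le\exp\bigl(-\tfrac9{32}R^2+O(R)\bigr),
\]
uniformly in $V$. Split the integral defining the centroid of $V$ into the parts inside and outside $A(5R/4)$. The first part lies in $\frac54\conv A(R)$, since this set is convex and contains $0$. For large $R$ the second lies in $\frac14\conv A(R)$. So the centroid lies in $K(R)$.

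For (B), let $K_{j-1}\subset B(0,r)$ and $z\in K(R)\setminus S$. If $z\in A(R)$, take the point $z$ itself. Otherwise $|z|\ge R/\kappa$. Since $\frac23z\in\conv A(R)$, some $x\in A(R)$ satisfies $x\cdot z\ge\frac23|z|^2$. For every $a\in S$,
\[
|x-a|^2-|x-z|^2\ge2x\cdot z-|z|^2-2|x||a|\ge\frac{R^2}{3\kappa^2}-2\kappa rR ,
\]
and this is positive for large $R$.

\section{Proof of Lemma \ref{le:seed}}\label{sec:seed}

For $m=k$ the number $\Lambda$ equals $\OPT_k$ and the claim is trivial. So let $m<k$. We consider a whole family of seedings, and show that after any number of steps some member of the family has its last $k-m+1$ centers on a line. The family is one of the classical products of spheres in a configuration space \cite{Co}.

Choose $\rho>0$ so that $B(z_m,\rho)$ lies in $\Omega$ and contains no other $z_i$. Let $M=(S^{d-1})^{k-m}$. For $y=(y_{m+1},\dots,y_k)\in M$ define $P(y)=c$ by
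\[
c_i=z_i\quad(i\le m),\qquad c_i=c_{i-1}+3^{m-i}\rho\,y_i\quad(i>m).
\]
The new points lie within $\rho/2$ of $z_m$. They are distinct from $z_m$ and from each other, because each link of the chain is longer than all later links together. Thus $P$ maps $M$ continuously into $F$.

Define $g:F\to M$ by
\[
g(c)=\left(\frac{c_i-c_{i-1}}{|c_i-c_{i-1}|}\right)_{i=m+1}^k .
\]
Then $g\circ P$ is the identity of $M$. By Lemma \ref{le:step}(i), $g\circ T^n\circ P$ is homotopic to the identity. As $M$ is a closed connected orientable manifold, this map has degree one and is onto. In particular it takes the value $(u,\dots,u)$ at some $y$. For this $y$, the centers of $T^nP(y)$ with indices $m,\dots,k$ lie on a line parallel to $u$.

Hence all the sets
\[
Y_n=\{y\in M:\ E(T^nP(y))\ge\Lambda(m,k,u)\}
\]
are nonempty. They are compact, and $Y_{n+1}\subset Y_n$ because the cost never increases. So they have a common point $y$, and $P(y)$ is the required seeding.

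\section{Proof of Lemma \ref{le:line}}\label{sec:line}

Let $c_m,\dots,c_k$ lie on the line $\{b+tu:t\in\R\}$, where $b\perp u$.

\subsection{Case: $m=1$ and $\Sigma u=\lambda u$}

Write $c_i=b+t_iu$. Splitting $x$ into its components orthogonal and parallel to $u$ gives
\[
E(c)=\tr\Sigma-\lambda+|b|^2+\int\min_i(x\cdot u-t_i)^2\,d\mu .
\]
The distribution of $x\cdot u$ has a density. So there is $\eta>0$ such that any $k$ intervals of length $2\eta$ carry mass at most $1/2$. The last integral is then at least $\eta^2/2$, whatever the $t_i$ are. This proves (i).

\subsection{Case: $m\to\infty$}

We replace the line by $o(m)$ points. Put $R=m^{1/8}$ and $s=\lceil m^{3/4}\rceil$. Choose $s$ points on the segment $\{b+tu:|t|\le R\}$ so that the whole segment is within $R/s$ of them. Let $S$ consist of these points, the origin and $c_1,\dots,c_{m-1}$. Then $|S|\le m+s$.

If $|x|\le R$, the point of the line nearest to $x$ lies in the segment. Hence, for all $x$,
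\[
\dist(x,S)\le\min_i|x-c_i|+R/s+|x|\,1_{\{|x|>R\}} .
\]
We have $R/s\le m^{-5/8}$ and $\int_{|x|>R}|x|^2d\mu\le m^{-5/4}\int|x|^{12}d\mu$. Taking norms in $L^2(\mu)$ and then the infimum over $c$, we obtain
\[
\sqrt{\Lambda(m,k,u)}\ \ge\ \sqrt{\OPT_{m+s}}-O(m^{-5/8}),
\]
with a constant depending only on $\mu$. By Zador's theorem, $\OPT_{m+s}/\OPT_m\to1$ and $\sqrt{\OPT_m}$ has order $m^{-1/d}\ge m^{-1/2}$. The right side is therefore $(1-o(1))\sqrt{\OPT_m}$, which proves (ii).

\section{Proof of Lemma \ref{le:cover}}\label{sec:cover}

This is the Lusternik--Schnirelmann argument, with a map in place of a gradient flow as in \cite{RS}. The compactness it needs comes from Lemmas \ref{le:step} and \ref{le:bounded}.

The set $X=\bigcup_{n\ge0}T^n(C)$ is bounded, and $T(X)\subset X$. For real $t$ put $X_t=\{c\in X:E(c)<t\}$. Let $U(t)=U_j$ if $t=a_j$, and let $U(t)$ be empty for all other $t$. We claim that for every $t$ there is $\varepsilon>0$ with
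\begin{equation}\label{eq:level}
X_{t+\varepsilon}\subset T^{-1}(X_{t-\varepsilon})\cup U(t).
\end{equation}
Otherwise there are $c^n\in X\setminus U(t)$ with
\[
t-1/n\le E(Tc^n)\le E(c^n)<t+1/n .
\]
Then $D(c^n)\to0$. By Lemma \ref{le:step}(ii), a subsequence converges to a fixed point of cost $t$. That point lies in the open set $U(t)$, a contradiction.

Call $t$ \emph{good} if $X_t$ is covered by sets of the form $T^{-n_j}(U_j)$, one for each $j$ with $a_j\le t$. Every $t\le0$ is good, since $X_t$ is then empty. Suppose that some number is not good. Let $\tau$ be the infimum of such numbers, and take $\varepsilon$ from \eqref{eq:level} for $t=\tau$.

The number $\tau-\varepsilon$ is good. Take the preimage under $T$ of its cover, and add $U(\tau)$. If $\tau=a_j$, the index $j$ has not been used before. By \eqref{eq:level}, every number in $[\tau,\tau+\varepsilon]$ is good, contrary to the choice of $\tau$.

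So all numbers are good. Taking $t>\max_CE$ gives the lemma.

\section{Proof of Lemma \ref{le:topology}}\label{sec:topology}

Both bounds come from known topological obstructions in configuration spaces; see \cite{Ro,BLZ} and the references there. We include the arguments, deriving a contradiction in each of two cases.

\subsection{Case: $N\le k-1$}

Take $M=(S^{d-1})^{k-1}$, $P$ and $g$ from Section \ref{sec:seed}, with $m=1$. Lemma \ref{le:cover} for $C=P(M)$ gives an open cover of $M$ by the sets $O_j=(T^{n_j}\circ P)^{-1}(U_j)$.

The inclusion $O_j\to M$ is homotopic to $g\circ T^{n_j}\circ P$, which factors through $U_j$. Since $U_j$ is a disjoint union of balls, every cohomology class of $M$ of positive degree restricts to zero on $O_j$.

Let $\omega_j\in H^{d-1}(M;\mathbb Z)$ be the class of the $j$th sphere. For $j\le N$ it lifts to $H^{d-1}(M,O_j)$. So the product $\omega_1\cdots\omega_N$ lifts to $H^*(M,\bigcup_jO_j)=0$. But this product is nonzero by the K\"unneth formula, a contradiction.

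\subsection{Case: $N\le(d-1)(k-\alpha(k))$}

Write $\alpha=\alpha(k)$ and $\nu=(d-1)(k-\alpha)$. We use the Borsuk--Ulam argument on binary trees from Gromov \cite{Gr} (see also \cite[Section 5.4]{KHA}), and the join construction of Schwarz \cite{Sc}.

The binary expansion of $k$ defines a forest of $\alpha$ complete rooted binary trees with leaves $1,\dots,k$. It has $k-\alpha$ internal nodes. Let $G$ be the product of the automorphism groups of these trees. It has order $2^{k-\alpha}$ and acts faithfully on the leaves, hence freely on $F$.

Let $M$ be the set of assignments of a unit vector $y_e\in\R^d$ to each non-root node $e$, such that siblings get opposite vectors. This is a product of $k-\alpha$ spheres, of total dimension $\nu$. Let $Z$ be defined in the same way with arbitrary vectors of $\R^{d-1}$. It is a vector space of dimension $\nu$. The group $G$ acts on both by permuting the nodes.

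Choose disjoint balls of radius $\rho$ in $\Omega$, one for each tree. If leaf $i$ belongs to the tree whose ball has center $z$, put
\[
Q(y)_i=z+\rho\sum_e3^{-\operatorname{depth}(e)}y_e ,
\]
where $e$ runs over the non-root nodes on the path from the root to $i$. This point lies in the ball. If the paths to two leaves of one tree first differ at depth $h$, the corresponding points are at distance at least
\[
2\rho\,3^{-h}-2\rho\sum_{l>h}3^{-l}=\rho\,3^{-h}>0 .
\]
Thus $Q:M\to F$ is continuous and $G$-equivariant. In particular $G$ acts freely on $M$.

\emph{Every continuous equivariant map $M\to Z$ has a zero.} Such maps are the sections of the rank $\nu$ vector bundle $(M\times Z)/G$ over the closed $\nu$-manifold $M/G$. Consider the map that deletes the last coordinate of every $y_e$. It vanishes exactly when each $y_e$ is $\pm(0,\dots,0,1)$, and these zeros are transversal. There are $2^{k-\alpha}=|G|$ of them, so they form one orbit. The bundle therefore has a section with a single, transversal zero. Its mod $2$ Euler number is $1$, so every section vanishes somewhere.

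Now apply Lemma \ref{le:cover} to $C=Q(M)$. The sets $O_j=(T^{n_j}\circ Q)^{-1}(U_j)$ are open, are $G$-invariant and cover $M$. The group $G$ permutes the balls of $U_j$ freely, so there is a locally constant equivariant map $\gamma_j:O_j\to G$. Take an invariant partition of unity $(\varphi_j)$ subordinate to the cover. Then
\[
y\mapsto\sum_j\varphi_j(y)\gamma_j(y)
\]
is an equivariant map from $M$ to the join of $N$ copies of $G$.

This join is a simplicial complex of dimension $N-1\le\nu-1$ whose simplices are permuted freely by $G$. It maps equivariantly to $Z\setminus\{0\}$: choose nonzero images for one vertex in each orbit, and then extend over one simplex in each orbit, in order of dimension. The extensions exist because $Z\setminus\{0\}$ is $(\nu-2)$-connected. The composition is an equivariant map $M\to Z$ without a zero, a contradiction.

\section{Proof of Lemma \ref{le:trap}}\label{sec:trap}

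\subsection{Openness}

Let $h$ be a density on $\Omega$, not necessarily positive. Suppose that all cells of all $c\in B$ have positive mass under $h$, and that \eqref{eq:trap} holds for $h$. By compactness these masses are bounded away from zero, and $T(B)$ is at a positive distance from the boundary of $B$.

Replace $h$ by another density $h'$ on $\Omega$. Since $\Omega$ is bounded, the masses and first moments of the cells, the cost and the covariance all change by $O(\|h-h'\|_1)$, uniformly in $c\in B$. For small $\|h-h'\|_1$ the same is then true of $T$, so \eqref{eq:trap} holds for $h'$.

\subsection{Density}

Let $f\in\mathcal D$, and let $c$ be the fixed point given by Theorem \ref{th:worst}. (That theorem is invariant under translation, so the mean of $f$ need not be zero.) We remove a little mass near the cell boundaries and then restore the centroids.

For $\eta>0$ put
\[
V_i^\eta=\{x\in\Omega:|x-c_i|+\eta<|x-c_j|\text{ for all }j\ne i\},\qquad e_i=\int_{V_i^\eta}(x-c_i)f(x)\,dx .
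\]
As $\eta\to0$, the sets $V_i^\eta$ increase to $V_i(c)$. Since $c$ is a fixed point, $e_i\to0$. Fix $\rho>0$ such that $B(c_i,2\rho)\subset V_i^\eta$ for all $i$ and all small $\eta$.

Restrict $f$ to $\bigcup_iV_i^\eta$. For each $i$ with $e_i\ne0$, add mass $|e_i|/\rho$ spread uniformly over the ball of radius $\rho$ around $c_i-\rho e_i/|e_i|$. Normalize the result to a density $h$. The added mass lies in $V_i^\eta$ and has first moment $-e_i$ about $c_i$. So the centroid of $V_i^\eta$ under $h$ is exactly $c_i$.

As $\eta\to0$ we have $h\to f$ in $L^1$. Hence, for small $\eta$, the strict inequality $E(c)>\tr\Sigma-\lambda$ holds with both sides computed for $h$. Let $B\subset F$ be a closed ball around $c$, of radius at most $\eta/2$, on which this inequality persists. For $c'\in B$ we have $V_i^\eta\subset V_i(c')$ for every $i$. Under $h$, therefore, the cells of $c'$ have positive mass and $T(c')=c$. Thus \eqref{eq:trap} holds for $h$.

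By the preceding subsection, the density $(1-t)h+tf\in\mathcal D$ is $k$-trapping for small $t>0$. Its distance from $f$ is at most $\|h-f\|_1$, which can be made arbitrarily small.

\end{document}
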